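# A note on learning decision lists and halfspaces in parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give conditional lower bounds on the parallel time of pac-learning that hold for arbitrary algorithms and arbitrary hypotheses. Assume that, for some $\delta>0$, polynomial-size circuits cannot weakly learn disjunctions of $k$ variables under adversarial noise of rate $k^{-\delta}$. Then decision lists are learnable in nonuniform NC if and only if all of P is in nonuniform NC. Moreover, the linear dependence of the parallel time on the number of alternations of the list cannot be improved polynomially, unless P has polynomial-size circuits of depth $O(n^\eta)$ for every $\eta>0$.

For lists with parity tests, the same conclusions follow from the hardness of learning parity with low noise. Finally, if learning parity with constant noise is $2^{k^{1/2+\epsilon}}$-hard in dimension $k$, then an NC learner for halfspaces yields circuits of polylogarithmic depth for all of P.

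## 1 Introduction

In the pac-learning model of Valiant [19], a class counts as efficiently learnable when it is learnable in polynomial time. Vitter and Lin [21] asked which classes can also be learned in NC, that is, in polylogarithmic time with polynomially many processors.

A decision list is a sequence of terms $\langle m,b\rangle$, with $m$ a monomial and $b$ a bit, whose last monomial is the constant 1. It outputs the bit of the first term whose monomial is satisfied. In a $k$-decision list all monomials have at most $k$ literals. In a *parity decision list* the monomials are replaced by affine forms over $\mathbb F_2$. A *block* is a maximal run of consecutive terms with the same bit.

Rivest [18] learned $k$-decision lists in polynomial time for constant $k$. Castro [7] learned any list whose terms lie in a given set, and used this to learn $\log n$-decision lists under the universal distribution. His function *Group_list* arranges the candidate terms in groups, admitting a term once all its errors are covered by earlier groups. Each group is easy to compute in parallel, but it depends on the previous ones. So a list with $t$ blocks can take $t$ passes (see also [4]). Are these passes a feature of the algorithm or of the problem?

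The known negative results restrict the learner. Vitter and Lin rule out NC learning of halfspaces by halfspaces, unless $\mathrm P\subseteq\mathrm{RNC}$. There are lower bounds on the number of rounds of boosting [14, 16], and on statistical query algorithms that access the labels nonadaptively [9]. We know of no earlier result, for decision lists or for halfspaces, that excludes NC learning with arbitrary algorithms and hypotheses.

We show here that a learner can be made to evaluate any circuit, in essentially the parallel time it takes to learn. This has three consequences.

- If noisy disjunctions are hard to learn, then learning 1-decision lists is as hard to parallelize as any problem in P. Circuits of depth $t$ reduce to lists with $2t+4$ blocks (Theorems 3.5 and 3.6).
- The same holds for parity decision lists, if learning parity with low noise is hard (Theorem 4.1).
- If learning parity with constant noise is $2^{k^{1/2+\epsilon}}$-hard, halfspaces are not learnable in NC unless P has circuits of polylogarithmic depth (Theorem 4.2).

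The last two assumptions are in common use in cryptography. The first is a worst-case assumption about a long-standing learning problem, and we do not derive it from a cryptographic one.

## 2 Preliminaries

Circuits are nonuniform and have fan-in two. Their size counts all nodes, including inputs. We write NC for polynomial size and polylogarithmic depth. Polylogarithmic depth alone implies quasipolynomial size.

**Definition 2.1** A *predictor* for a class of functions on $\{0,1\}^n$ is a randomized circuit with the following property. For every $f$ in the class and every distribution, given $m$ independent examples labeled by $f$ and a further independent point $x$, it outputs $f(x)$ with probability at least $2/3$.

A pac-learner with accuracy and confidence $5/6$, followed by the evaluation of its hypothesis, is a predictor. The cost of evaluation must be counted, since otherwise a learner could output its sample and postpone all the work.

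**Theorem 2.2** (essentially [4, 7, 13, 18]) The 1-decision lists with at most $t$ blocks have predictors of polynomial size and depth $O(t\log n)$. For parity decision lists, depth $t\,(\log n)^{O(1)}$ suffices.

To see this, let each pass append all terms that make no error on the remaining examples, and delete the examples they cover. After $i$ passes, everything covered by the first $i$ blocks of the target is deleted. For parity tests one appends, for each bit $b$, a basis of the affine forms that vanish on the remaining examples labeled $1-b$. This can be done in NC [17]. Both classes have $2^{O(n^2)}$ members, so consistency with a polynomial sample is enough.

If $\mathrm P\subseteq\mathrm{NC}$, every polynomial-time predictor becomes an NC predictor. So the assumption that P cannot be parallelized is necessary for our lower bounds. We now state the other assumptions.

**Definition 2.3** A *source* is a pair $(X_0,X_1)$ of distributions on $\{0,1\}^k$. It has *noise $\gamma$* if some disjunction $h$ of literals satisfies $\Pr[h(x)\ne b]\le\gamma$, where $b$ is a uniform bit and $x$ is drawn from $X_b$.

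A randomized circuit *$R$-learns* a family of sources if it has size at most $R$ and does the following for every source in the family. Given independent labeled points from $X_0$ and $X_1$, and a further point from $X_b$, it guesses the uniform bit $b$ with probability at least $1/2+1/R$.

- **(D1)** For some $\delta>0$, every $a$ and all large $k$, no circuit $k^a$-learns the sources of noise $k^{-\delta}$.
- **(D2)** For some $\epsilon>0$, every $a$ and all large $k$, no circuit $2^{(\log k)^a}$-learns the sources of noise $1/2-\epsilon$.

These say that agnostic learning of disjunctions is hard. The best published polynomial-time algorithm that we know tolerates noise $k^{-1/3-\alpha}$, for any $\alpha>0$ [3]. For constant noise, the best published running time that we know is $2^{\tilde O(k^{1/3})}$ [11].

**Definition 2.4** For a uniform secret $s\in\mathbb F_2^k$, an $\mathrm{LPN}(k,\mu)$ *sample* is $(a,\langle a,s\rangle\oplus\nu)$, where $a$ is uniform and the bit $\nu$ is 1 with probability $\mu$. The problem is *$R$-hard* if no circuit of size $R$ distinguishes independent samples with a common secret from uniform strings, with advantage greater than $1/R$.

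- **(L1)** For some $\delta>0$, every $a$ and all large $k$, $\mathrm{LPN}(k,k^{-\delta})$ is $k^a$-hard.
- **(L2)** For some constants $\mu<1/2$ and $\epsilon>0$ and all large $k$, $\mathrm{LPN}(k,\mu)$ is $2^{k^{1/2+\epsilon}}$-hard.

Assumptions of the first kind go back to [1], and the second is used in [22]. For comparison, the algorithm of [6] takes time $2^{O(k/\log k)}$.

Each assumption will give us a way to encrypt bits in which decryption sometimes fails, but the holder of the key almost always notices the failure.

**Definition 2.5** A *$T$-cipher of length $d$* consists of a distribution on a finite set of keys and, for each key, the following data:

- two Boolean functions $\mathrm{flag}$ and $\mathrm{dec}$ on $\{0,1\}^d$;
- a distribution on pairs $(u_0,u_1)$ of $d$-bit strings that satisfy $\mathrm{flag}(u_0)=\mathrm{flag}(u_1)$.

We call $u_b$ the *encryption* of $b$. A pair is *flagged* if $\mathrm{flag}(u_0)=1$. It is *bad* if it is not flagged and $\mathrm{dec}(u_b)\ne b$ for some $b$. For every key we require
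$$\Pr[\text{flagged}]\le T^{-2},\qquad \Pr[\text{bad}]\le 2^{-T}.$$

The cipher is *$S$-secure* if, for every fixed sequence of bits, no circuit of size $S$ distinguishes their encryptions from the encryptions of as many zeros, with advantage greater than $1/(100T)$. Here all encryptions use one random key and independent pairs.

In the next section we first use a cipher to turn a circuit and its input into a distribution of examples. The labels can be decoded when the circuit accepts, and are unpredictable when it rejects. Then we build a cipher for which the decoding is a decision list. Section 4 does the same for parity tests and for halfspaces. Throughout, $T$ is sufficiently large.

## 3 Learning decision lists in parallel

Let $C$ be a circuit with at most $T$ nodes and depth $t$. By at most doubling its size, we may suppose that it has only AND and OR gates, and that its input nodes are literals of the input $w$.

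The *level* of a node is the length of a longest path to it from an input node. A node is *true* or *false* according to its value on $w$. We add one wire $o$ that leaves the output node, so there are at most $2T$ wires.

Fix a $T$-cipher of length $d$ and give each node its own independent key. On each wire we use the key of the node that the wire leaves. An example has a $d$-bit field $x_e$ for each wire $e$ and a bit $x_g$ for each input node $g$. So it has $N\le T(2d+1)$ bits.

```
function Draw_example (C, w, keys) ret <x, y> : labeled_example
  y := a random bit;  b[o] := y
  for all wires e do draw a pair (u[e,0], u[e,1]) endfor
  for all nodes g do
      if the pair of some wire leaving g is flagged
          then z[g] := y  else z[g] := 0
      if g is an input node then
          x[g] := z[g] AND (value of g on w)
      if g is an OR gate with entering wires e, e' then
          b[e] := z[g];  b[e'] := z[g]
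      if g is an AND gate with entering wires e, e' then
          b[e] := a random bit;  b[e'] := b[e] XOR z[g]
  endfor
  for all wires e do x[e] := u[e, b[e]] endfor
  return <x, y>
endfunction
```

Intuitively, the label is encrypted on the output wire. Whenever the key of a node fails to decrypt, the label is also entrusted to the predecessors of that node. The treatment of the gates follows Yao's secret sharing scheme for monotone circuits (see [20]).

Fix the keys and $w$. We call an example *legal* if it can be returned by a run that draws no bad pair. For a true node $g$, let $F_g(x)$ be the OR of $\mathrm{flag}(x_e)$ over the wires $e$ leaving $g$. We say that $g$ is *alarmed* if it is true and $F_g(x)=1$. Also define $Z_g(x)$ to be

- $x_g$, if $g$ is an input node;
- $\mathrm{dec}(x_e)$, if $g$ is an OR gate, where $e$ is a fixed wire entering $g$ from a true node;
- $\mathrm{dec}(x_e)\oplus\mathrm{dec}(x_{e'})$, if $g$ is an AND gate with entering wires $e,e'$.

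**Lemma 3.1** Let $C(w)=1$ and let $\langle x,y\rangle$ be legal. If $g$ is an alarmed node of least level, the wires read by $Z_g$ are unflagged and $Z_g(x)=y$. If no node is alarmed, the wire $o$ is unflagged and $\mathrm{dec}(x_o)=y$.

**Proof** In the first case $z[g]=y$. The wires read by $Z_g$ leave true nodes of lower level, which are not alarmed. Their pairs are neither flagged nor bad, so they decrypt correctly and $Z_g(x)=z[g]$. For a true input node this equality is immediate. In the second case the output node is true and not alarmed, so $x_o$ decrypts to $b[o]=y$. □

The next lemma uses a learner to tell learnable data from unpredictable data, as in [10].

**Lemma 3.2** Let the cipher be $S$-secure, with $S\le 2^{T/2}$. Let $A$ be a randomized circuit of size at most $S$ that reads $m$ labeled examples and guesses the label of one more. Suppose that for all keys and all $w$ with $C(w)=1$, it succeeds with probability at least $2/3$ under every distribution on legal examples. Then $C$ is equivalent to a circuit of size $O(TS)$ and depth $\mathrm{depth}(A)+O(\log T)$.

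**Proof** Consider the following experiment. Draw the keys, call *Draw_example* $m+1\le S$ times, and run $A$ with the last label hidden. The experiment *succeeds* if $A$ guesses that label. We establish four facts.

*Fact 1. If $C(w)=1$, the success probability is at least $0.65$.*

Fix the keys. A bad pair appears with probability at most $2TS\,2^{-T}\le0.02$. Conditioned on there being none, the examples are independent, identically distributed and legal. So the success probability is at least $0.98\cdot 2/3$. □

Suppose now that $C(w)=0$, and let $g_1,\dots,g_q$ be the false nodes in order of level. Let $E_i$ be the experiment changed as follows: in every example, we put $x[e]:=u[e,0]$ on all wires leaving $g_1,\dots,g_i$. We call these wires *erased*. Thus $E_0$ is the original experiment.

*Fact 2. The success probabilities of $E_{i-1}$ and $E_i$ differ by at most $1/(100T)$.*

Let $g=g_i$. In both experiments we can replace $z[g]$ by 0 without changing the joint distribution of the labeled examples. There are three cases.

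- If $g$ is an input node, then $x[g]=0$ regardless of $z[g]$.
- If $g$ is an OR gate, both entering wires leave earlier false nodes. They are erased, and $z[g]$ has no effect.
- If $g$ is an AND gate, at least one entering wire is erased. If $e'$ is erased, $z[g]$ has no effect. If only $e$ is erased, the random bit $b[e]$ affects the example only through $b[e']=b[e]\oplus z[g]$. This bit is uniform and independent of all the other choices.

After this replacement, the key of $g$ and the pairs drawn under it affect only the fields of the wires leaving $g$. The bits $b[e]$ on those wires are determined by the other random choices.

By averaging, fix all those other choices, including the labels and the coins of $A$, so that the difference between the success probabilities does not decrease in absolute value. What remains of $A$ is a circuit of size at most $S$. It receives encryptions of fixed bits in $E_{i-1}$, and encryptions of zeros in $E_i$. The claim follows from security. □

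*Fact 3. If $C(w)=0$, the success probability is at most $0.52$.*

The output node is false, so $o$ is erased in $E_q$. With probability at least $1-2T\cdot T^{-2}\ge0.98$, the last example has no flagged pair. This event is independent of its label. When it happens, all $z[g]$ in that example are 0, and the input of $A$ is independent of the hidden label. So $E_q$ succeeds with probability at most $0.51$. Now apply Fact 2 at most $T$ times. □

*Fact 4. The experiment can be made deterministic within the stated bounds.*

Repeat it independently $O(T)$ times, and accept if at least a fraction $0.58$ of the runs succeed. By Facts 1 and 3 and Hoeffding's inequality, the answer differs from $C(w)$ with probability less than $2^{-T}$.

The random choices (keys, pairs, labels, masking bits and coins) do not depend on $w$, and $C$ reads at most $T$ variables. Hence one setting of the choices works for all $w$. Under it, every input of every copy of $A$ is a constant or a literal of $w$, and the hidden labels are constants. Counting the successes takes size $O(T)$ and depth $O(\log T)$. □

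We now construct the cipher. Our assumptions on disjunctions concern the worst case, so we first obtain a hard distribution of sources. This is the minimax and sampling argument of [15].

**Lemma 3.3** Let $R\ge k$ be large, and suppose that no circuit $R^6$-learns a family of sources on $\{0,1\}^k$. Then there is a finitely supported distribution on the family against which every deterministic circuit of size $R$ guesses $b$ with probability at most $1/2+2/R$.

**Proof** Such a circuit reads at most $R$ points from each of $X_0$ and $X_1$. So we may regard all these circuits as a finite set of functions of the same $(2R+1)k$ bits.

If the conclusion fails, the minimax theorem gives a distribution on circuits that succeeds with probability at least $1/2+2/R$ on every source. Draw $O(R^4)$ circuits from it, their number being a power of two. By Hoeffding's inequality and a union bound, some such draw preserves the acceptance probability within $1/R$ on every input. Running a random member of the draw takes size $O(R^5)$ and succeeds with probability at least $1/2+1/R$ on every source. This is a contradiction. □

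**Lemma 3.4** Let $\rho\ge1$ and consider a family of sources on $\{0,1\}^k$. Suppose that each source has a test $\tau$ on $\rho$-tuples of points such that

1. $\tau$ is an OR of monomials with at most $\rho$ literals, and
2. for $b=0,1$, on $\rho$ independent points from $X_b$ we have $\Pr[\tau\ne b]\le T^{-3}$.

If no circuit $(400TSk)^6$-learns the family, there is an $S$-secure $T$-cipher of length $2T\rho k$ with the following property. For all keys and all $w$ with $C(w)=1$, the legal examples are consistent with a $4\rho$-decision list having at most $2t+4$ blocks.

**Proof** The key is a source, drawn according to Lemma 3.3 with $R=400TSk$. To draw a pair, let $U$ consist of $T$ independent $\rho$-tuples from $X_1$, and let $V$ consist of $T$ independent $\rho$-tuples from $X_0$. Put
$$u_0=(U,V),\qquad u_1=(V,U).$$
Let $H_0(u)$ say that $\tau$ holds on some tuple in the first half of $u$. Let $H_1(u)$ say the same of the second half. Define
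$$\mathrm{flag}=H_0\wedge H_1,\qquad \mathrm{dec}=H_1.$$

*Fact 1. This is a $T$-cipher.*

Exchanging the halves does not change the flag. In a flagged pair, $\tau$ holds somewhere in $V$, which has probability at most $T^{-2}$. If $\tau$ holds somewhere in $U$, the pair is either flagged or decrypts correctly. So it is bad with probability at most $T^{-3T}$. □

*Fact 2. The cipher is $S$-secure.*

Suppose that a circuit of size $S$ has advantage greater than $1/(100T)$. It reads at most $S$ points. In either of the two sequences to be distinguished, each point is drawn from $X_0$ or $X_1$ according to a fixed pattern.

Pass from one pattern to the other by changing one of these points at a time. Some change alters the acceptance probability by more than $1/(100TS)$. Use that position for the unlabeled point, and fill the others with labeled points. The circuit or its negation then guesses $b$ with probability greater than $1/2+1/(200TS)\ge1/2+2/R$. This contradicts the choice of the key distribution. □

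*Fact 3. The required list exists.*

If a pair is neither flagged nor bad, then $\tau$ holds somewhere in $U$ and nowhere in $V$. So on an unflagged wire of a legal example, $H_b(x_e)=1$ exactly when $b=\mathrm{dec}(x_e)$.

For each true node $g$ and all bits $b,b'$, take the following rules, where $e$ and $e'$ are the wires read by $Z_g$:
$$
\begin{array}{ll}
F_g\wedge(x_g=b)\ \to\ b & \text{for an input node,}\\
F_g\wedge H_b(x_e)\ \to\ b & \text{for an OR gate,}\\
F_g\wedge H_b(x_e)\wedge H_{b'}(x_{e'})\ \to\ b\oplus b' & \text{for an AND gate.}
\end{array}
$$
Order the rules by the level of $g$, and within a level by their output. End with the rules $H_1(x_o)\to1$ and $1\to0$.

Consider a legal example. No rule fires below the least level that has an alarmed node. By Lemma 3.1, some rule fires at that level, and every rule that fires there outputs $y$. If no node is alarmed, the last two rules give $y$.

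By distributivity, each condition is an OR of monomials with at most $4\rho$ literals. Replace each rule by the corresponding terms. There are at most two blocks for each of the $t+1$ levels, and two at the end. □

We can now put the lemmas together. Introduce one new variable for each monomial with at most $4\rho$ literals. This gives $n\le(2N+1)^{4\rho}$ variables, over which the list of Lemma 3.4 is a 1-decision list. Computing these variables and then running a predictor for 1-decision lists gives a circuit $A$ as required in Lemma 3.2. Its size $S$ depends on the length of the cipher, but not on the distribution of keys.

Assume (D1), and take $\rho=1$, $\tau=h$ and $k=\lceil(2T^3)^{1/\delta}\rceil$. On either $X_b$, the error of $h$ is at most $2k^{-\delta}\le T^{-3}$. For a polynomial-size predictor, both $n$ and $S$ are polynomial in $T$, and so Lemma 3.4 applies. The new variables cost constant depth. Lemma 3.2 now gives the first assertion of our main theorem.

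**Theorem 3.5** Assume (D1). Suppose that 1-decision lists on $n$ variables with at most $t$ blocks have predictors of size polynomial in $n$ and depth $\Delta(n,t)$. Then every circuit of size $T$ and depth $t$ is equivalent to a circuit of size $T^{O(1)}$ and depth
$$\Delta(n,2t+4)+O(\log T),\qquad\text{for some } n=T^{O(1)}.$$
In particular, under (D1):

1. The 1-decision lists have NC predictors if and only if $\mathrm P\subseteq\mathrm{NC}$.
2. If depth $t^{1-\epsilon}(\log n)^{O(1)}$ is achievable with polynomial size for some $0<\epsilon<1$, then for every $\eta>0$ every language in P has circuits of polynomial size and depth $O(n^\eta)$ on inputs of length $n$.

The converse in item 1 was noted in Section 2. For item 2, apply the simulation $j$ times, for a constant $j$. The size stays polynomial, and the depth falls to $T^{(1-\epsilon)^j}(\log T)^{O(1)}$.

Constant noise can be handled at a quasipolynomial cost. Assume (D2), and take $k=T$ and $\rho=\lceil2\epsilon^{-2}\ln T\rceil$. Let $p_b$ be the probability that $h$ holds on $X_b$, so that $p_1-p_0\ge2\epsilon$. Let $\tau$ say that $h$ holds on at least $\rho(p_0+p_1)/2$ of the points.

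This test errs with probability at most $e^{-2\epsilon^2\rho}\le T^{-3}$. It is an OR of monomials with at most $\rho$ literals, since a witness chooses some of the points and one literal of $h$ for each. For a predictor of polylogarithmic depth, $n$ and $S$ are $2^{(\log T)^{O(1)}}$, and Lemmas 3.4 and 3.2 apply again. With the same converse as before, we obtain the following.

**Theorem 3.6** Assume (D2). The 1-decision lists have predictors of polylogarithmic depth if and only if every language in P has circuits of polylogarithmic depth.

## 4 Parity tests and halfspaces

In both ciphers of this section the key is an LPN secret $s$. The string $u_0$ is a sequence of independent samples $(a,\beta)$, and $u_1$ is the same sequence with every bit $\beta$ complemented. This is the usual LPN encryption [12] with a repetition code.

Complementing fixed bits preserves the uniform distribution, and at most doubles the size of a distinguisher. By comparing both sequences of encryptions with uniform strings, we see that such a cipher is $S$-secure whenever LPN is $200TS$-hard. It remains to define flag and dec.

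Assume (L1). Take $k=\lceil T^{3/\delta}\rceil$, so that the noise rate is at most $T^{-3}$, and let $u_0$ have $T$ samples. For a fixed key, $v_i=\beta_i\oplus\langle a_i,s\rangle$ is a linear form in the bits of the encryption. Put
$$\mathrm{flag}=\bigvee_{i=1}^T (v_i\oplus v_1),\qquad \mathrm{dec}=v_1.$$
On $u_b$, the value of $v_i$ is $b$ plus the $i$-th noise bit, so the flag does not depend on $b$. In a flagged pair some noise bit is 1, and in a bad pair all of them are. So this is a $T$-cipher.

Now each $Z_g$ is a linear form, and each $F_g$ is an OR of linear forms. For every true node $g$ and every form $\lambda$ in $F_g$, take the rules
$$\lambda\cdot Z_g\ \to\ 1,\qquad \lambda\cdot(1\oplus Z_g)\ \to\ 0.$$
Order them by level, and within a level by output. End with $\mathrm{dec}(x_o)\to1$ and $1\to0$. By Lemma 3.1, when $C(w)=1$ this list is consistent with all legal examples. It has at most $2t+4$ blocks.

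Its tests are polynomials of degree at most two. So it is a parity decision list over the $N^2$ products of two bits of $x$. For a polynomial-size predictor, $S$ is polynomial in $T$ and the cipher is $S$-secure. Lemma 3.2 gives the following.

**Theorem 4.1** Assume (L1). Then all assertions of Theorem 3.5 hold for parity decision lists, with (L1) in place of (D1). In particular, these lists have NC predictors if and only if $\mathrm P\subseteq\mathrm{NC}$.

For halfspaces we need to decrypt with real polynomials. We interpolate parity on the typical values of an integer sum. This device appears in [2], and was used for the hardness of agnostic learning in [8]. It matters here that the interpolation is exact, because the polynomial that signals a failure must vanish when there is none.

Assume (L2), and take $k=\lceil(\log T)^{3/\epsilon}\rceil$. Choose an odd $\rho=O(\log T)$ and an integer $r=O(\sqrt{k\log T})$ with
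$$e^{-2(1/2-\mu)^2\rho}+2\rho\,e^{-2r^2/k}\le T^{-3}.\tag{1}$$
Let $|s|$ be the Hamming weight of the key. Let $\pi$ be a real polynomial of degree at most $2r$ with $\pi(j)=(-1)^j$ for every integer $j$ within distance $r$ of $|s|/2$. Let $M$ be the multilinear polynomial that computes majority on $\{-1,1\}^\rho$. For a group of $\rho$ samples define
$$P=M\big((1-2\beta_1)\,\pi(a_1\cdot s),\ \dots,\ (1-2\beta_\rho)\,\pi(a_\rho\cdot s)\big),$$
where the inner products are taken over the integers.

This polynomial has degree at most $\rho(2r+1)$. Since $M$ is an odd polynomial, complementing all the $\beta_i$ changes $P$ into $-P$. Also, $P=1$ whenever all the $a_i\cdot s$ lie in the interpolation range and most of the noise bits are 0. By Hoeffding's inequality and (1), this happens with probability at least $1-T^{-3}$.

Let $u_0$ consist of $T$ independent groups, with polynomials $P_1,\dots,P_T$. Put
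$$Q=\sum_{j=1}^T(P_j-P_1)^2,\qquad \mathrm{flag}=[Q>0],\qquad \mathrm{dec}=[P_1<0].$$
Then $Q(u_0)=Q(u_1)$. In a flagged pair some $P_j(u_0)$ differs from 1, and in a bad pair all of them do. So this is a $T$-cipher. If a pair is neither flagged nor bad, then $P_1(u_1)<0$ and hence $P_1(u_0)>0$.

Let $C(w)=1$. For a true node $g$, let $Q_g$ be the sum of $Q(x_e)$ over the wires leaving $g$. It is positive if $g$ is alarmed, and zero otherwise. Let $Y_g$ be $1-2x_g$, $P_1(x_e)$ or $P_1(x_e)P_1(x_{e'})$, following the three cases in the definition of $Z_g$. Put
$$B_i=\sum_{g\text{ true, of level }i}Q_gY_g\quad(0\le i\le t),\qquad B_{t+1}=P_1(x_o).$$

By Lemma 3.1, on a legal example these values are not all zero, and the first nonzero one has sign $(-1)^y$. There are finitely many legal examples. So for a large enough $W$, the polynomial $\sum_iW^{-i}B_i$ has sign $(-1)^y$ on all of them.

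Its degree is at most $4\rho(2r+1)$,  so it is a halfspace over the multilinear monomials of at most that degree. As $N=T^{O(1)}$, the number $n$ of these monomials satisfies
$$\log n=O\big(\sqrt k\,(\log T)^{5/2}\big)=o\big(k^{1/2+\epsilon}\big).$$

Compute the monomials and run an NC predictor for halfspaces. The resulting circuit has depth $(\log T)^{O(1)}$ and size $S=(nT)^{O(1)}$. Thus $S\le2^{T/2}$ and $200TS\le2^{k^{1/2+\epsilon}}$. The cipher is $S$-secure, and Lemma 3.2 gives our last result.

**Theorem 4.2** Assume (L2). If halfspaces over $\{0,1\}^n$ have NC predictors, then every language in P has circuits of polylogarithmic depth.

## 5 Conclusions

All the proofs follow one scheme.

1. From a problem that is hard to learn with noise, build a cipher whose failures are rare and can be detected with the key.
2. Let each failure pass the label to the preceding gates, so that the groups of the target follow the levels of a circuit.

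Under the stated assumptions, the passes of *Group_list* thus reflect the learning problem itself, and a different representation of the hypothesis does not remove them. A related combination of encryption with worst-case parallel hardness underlies the time-lock puzzles of Bitansky et al. [5]. In our case the decryption must in addition belong to a fixed, very weak class of functions.

Three questions remain open.

- Can (D1) or (D2) be derived from a standard cryptographic assumption? This would put ordinary decision lists on the same footing as lists with parity tests.
- Our halfspaces have no useful margin guarantee, so we do not settle the question of Long and Servedio [16] on learning large-margin halfspaces in parallel.
- Our distributions depend on secret keys. They give no lower bound for the parallel learning of $\log n$-decision lists under the universal distribution.
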